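# How the Global Lipschitz Constant of Linear MPC Grows with the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**—In model predictive control (MPC), a solved quadratic program can certify that many constraints of the next one are redundant. The certificate of Hou and You relies on a global Lipschitz constant (GLC), which bounds the sensitivity of the optimizer under every subset of the constraints. This work asks how the GLC of a fixed plant grows with the horizon $N$. Under input bounds and a terminal set, we prove that it equals $N^{p+o(1)}$ for almost every stable plant, where $p$ is the number of complex conjugate pairs of eigenvalues, and that it is bounded if $p=0$. For single-input minimum-energy MPC, the same law holds for the ordinary Lipschitz constant of the feedback. Then, we show that one two-sided state constraint makes the growth at least exponential for almost every oscillatory plant of order three or more, however well damped. In contrast, an open set of plants with real eigenvalues keeps a bounded GLC. Finally, we prove that the GLC of the oscillating mass benchmark exceeds $10^{11}$ at $N=50$.

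## I. Introduction

This work concerns the multiparametric quadratic program (mp-QP) of linear MPC, whose optimizer is a continuous piecewise affine function of the state [1]. Hou and You [2] use this continuity to trim the program. They enclose the unknown optimizer in a ball around that of a solved instance, and remove inequalities that hold throughout the ball. The radius is the distance between the two states times a *global Lipschitz constant* (GLC), which must be valid whichever constraints are retained. They leave its computation for large MPC problems to future work.

The literature on such constants is mainly computational. The largest gain of a given MPC law is studied in [3], and is computed by mixed integer programming in [4], [5]. For general mp-QPs, Li, Liu and You [6] prove that computing the Lipschitz constant is APX-hard. These results take one program as the input, and do not describe the size of the constant along the horizons of one plant. Sensitivity bounds that are uniform in the horizon are available under uniform controllability and observability [7]. However, active inequalities can leave only a few inputs free, at arbitrary times, and it is then unclear how much controllability remains.

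This raises a question that, to our knowledge, has not been studied: *for a fixed plant, how fast does the GLC grow with the horizon?* One may expect it to stay bounded whenever the plant is stable. We show that it need not, and that the deciding feature is oscillation. Table I summarizes the answer.

**Table I.** The GLC of almost every stable plant of order $n$.

| Hard constraints | Real eigenvalues | $p\ge1$ complex pairs |
|---|---|---|
| Inputs | bounded | bounded |
| Inputs and terminal set | bounded | $N^{p+o(1)}$ |
| Inputs and states, $n\ge3$ | bounded and exponential both occur | at least exponential |

Several of our tools have precedents. Maximizing over independent sets of rows is familiar from Hoffman constants [8]. Determinants of irregularly sampled observability matrices, and the equidistribution of their phases, are used in intermittent Kalman filtering [9], [10]. There the sampling times are random, whereas we need the worst choice of times and its exact exponent. We also use a weak form of the Macintyre–Fuchs inequality [11], the covering argument behind blenders [12], and invariant cones as in [13]. The forms needed here are proved below.

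Section II defines the problem. Sections III and IV treat terminal and state constraints, respectively. Section V applies the results to constraint removal, and Section VI concludes. The longer proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $X^+$ for the pseudoinverse, $\operatorname{cond}X$ for the condition number, and $X_{\mathbb J}$ for the rows of $X$ indexed by $\mathbb J$. A matrix is *stable* if its spectral radius is below one. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that may depend on the fixed problem data, but not on $N$ or the selected constraints. "Almost every" refers to Lebesgue measure.

## II. Problem formulation and our objective

In this section, we introduce the MPC problem and its GLC. Consider $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $x_0=x$. The decision vector $z=(u_0,\dots,u_{N-1})$ solves

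$$
\begin{aligned}
\min_z\ \ &J(x,z)=\sum_{t=0}^{N-1}\big(x_t^TQx_t+u_t^TRu_t\big)+x_N^TPx_N\\
\text{s.t.}\ \ &\|u_t\|_\infty\le1\ \ (0\le t<N),\quad \|Cx_t\|_\infty\le1\ \ (0<t<N),\quad \|Tx_N\|_\infty\le\tau,
\end{aligned}\tag{1}
$$

where $R\succ0$, $Q,P\succeq0$ and $\tau\ge0$. The choice $C=0$ removes the state constraints, and $\operatorname{rank}T=n$ means that the terminal set is bounded.

After eliminating the states, each *row* of the constraints reads $|G_jz-S_jx|\le w_j$ and contributes two inequalities. Let $z^*(x,\mathbb I)$ be the optimizer when only the inequalities in $\mathbb I$ are retained.

**Definition 1** (GLC [2]). Let $\kappa_N$ be the least $\kappa$ such that

$$\|z^*(x,\mathbb I)-z^*(x',\mathbb I)\|\le\kappa\|x-x'\|$$

for every $\mathbb I$ and all $x,x'\in\mathbb R^n$ at which the trimmed problem is feasible.

Our objective is to determine the growth of $\kappa_N$ as $N\to\infty$, with all other data fixed. Adding constraints can only increase $\kappa_N$. Hence our lower bounds also apply to any MPC problem with further constraints.

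## III. The GLC under input and terminal constraints

In this section, we first give an exact formula for the GLC. Then, we reduce it to the inverses of $n\times n$ matrices and determine their growth.

### A. An exact formula for the GLC

We call a set $\mathbb J$ of rows *consistent* if

$$G_{\mathbb J}z=S_{\mathbb J}x\tag{2}$$

is solvable for every $x$. Equation (2) sets selected entries of $u_t$, $Cx_t$ and $Tx_N$ to zero, and the remaining inputs are called *free*. Let $K_{\mathbb J}x$ minimize $J(x,\cdot)$ subject to (2), and put $\widehat\kappa_N=\max_{\mathbb J}\|G_{\mathbb J}^+S_{\mathbb J}\|$. Here and below, the maximum is over consistent sets.

**Lemma 1.** It holds that $\kappa_N=\max_{\mathbb J}\|K_{\mathbb J}\|\ge\widehat\kappa_N$. If $A$ is stable, then $\kappa_N\lesssim1+\widehat\kappa_N$.

*Proof.* A set with independent rows $G_j$ is consistent, and a consistent set can be replaced by a maximal independent subset. The map $z^*(\cdot,\mathbb I)$ is continuous and piecewise affine on a convex domain [1]. Its multipliers can be supported on independent rows, so its pieces have slopes of the form $K_{\mathbb J}$. Thus $\kappa_N\le\max_{\mathbb J}\|K_{\mathbb J}\|$.

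Conversely, fix an independent $\mathbb J$ and a state $x$. For each $j\in\mathbb J$, put in $\mathbb I$ the inequality that matches the sign of the multiplier of row $j$ in (2), choosing either one if the multiplier is zero. By the KKT conditions, $K_{\mathbb J}x$ solves this trimmed problem with $w=0$. The vector $z^*(\alpha x,\mathbb I)/\alpha$ solves it with bounds $w/\alpha$, and hence tends to $K_{\mathbb J}x$ as $\alpha\to\infty$. Since $z^*(0,\mathbb I)=0$, we obtain $\|K_{\mathbb J}x\|\le\kappa_N\|x\|$.

Finally, $\widehat z=G_{\mathbb J}^+S_{\mathbb J}x$ is the shortest solution of (2), so $\|\widehat z\|\le\|K_{\mathbb J}x\|$. If $A$ is stable, then $\lambda_{\min}(R)\|K_{\mathbb J}x\|^2\le J(x,\widehat z)\lesssim\|x\|^2+\|\widehat z\|^2$. ∎

### B. Reduction to sampled controllability matrices

For the rest of this section, let $C=0$, $B\ne0$ and $\operatorname{rank}T=n$. Let $A$ be stable and invertible, with $p$ complex conjugate pairs of eigenvalues, and put $E=A^{-1}$. Then

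$$E^Nx_N=x+\sum_{t=0}^{N-1}E^{t+1}Bu_t.\tag{3}$$

Let $\mathcal V$ be a finite set that contains the columns of $B$ and, for each subset of the rows of $T$, a basis of their common kernel.

**Definition 2.** A *schedule* of size $d$ is a list of pairs $(s_j,v_j)$, with integers $0=s_1\le\dots\le s_d$ and $v_j\in\mathcal V$, in which vectors that share a time are independent. For $d=n$, its matrix is $M=[E^{s_1}v_1,\dots,E^{s_n}v_n]$.

**Lemma 2.** Let $M$ range over the invertible schedule matrices with $s_n<N$. Then $\kappa_N\lesssim1+\max\|M^{-1}\|$. Moreover, $\kappa_N\gtrsim\|M^{-1}\|$ for each such $M$ that uses only columns of $B$.

*Proof.* Extend an independent $\mathbb J$ to $Nm$ independent rows, of which $e$ are terminal. This cannot shorten the shortest solution of (2). Now $e$ inputs are free, and $x_N$ lies in a kernel of dimension $n-e$. By (3), equation (2) becomes $x=E^sM\upsilon$ for some schedule and some $s\ge1$, where $\upsilon$ lists the negated free inputs and the coordinates of $x_N$. Consistency makes $M$ invertible, and $\|z\|\le\|M^{-1}\|\|A^s\|\|x\|$. Lemma 1 gives the first claim.

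For the second claim, take all terminal rows and all input rows outside the schedule. The free inputs then equal $-M^{-1}Ax$. ∎

**Example 1.** Let $n=2$, let $b$ be a column of $B$, and let $E$ be a multiple of the rotation by $\omega$. The first row of $[b,E^gb]^{-1}$ has norm $1/(\|b\||\sin g\omega|)$, whatever the damping. Its maximum over $0<g<N$ is $N^{1+o(1)}$ for almost every $\omega$. If $\omega/\pi$ is a Liouville number, it exceeds every power of $N$ along a subsequence. Thus, a growth law must exclude some plants.

### C. The growth law

With $p$ complex pairs, a schedule can contain $p$ long gaps, each of which tunes one phase to an accuracy of about $1/N$. The next two lemmas show that nothing better is possible, and that these accuracies can be made to multiply.

**Lemma 3.** For almost every stable $A$, all schedule matrices are invertible. For each $\epsilon>0$, those with $s_n\le N$ satisfy $\|M^{-1}\|\lesssim N^{p+\epsilon}$. If $p=0$, then $\|M^{-1}\|\lesssim1$.

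*Proof.* See Appendix A. ∎

**Lemma 4.** Let $b\ne0$ be a column of $B$. For almost every stable $A$ with $p\ge1$, each $\epsilon>0$ and all large $N$, there is a schedule with $s_n<N$ and all $v_j=b$ whose matrix is invertible and satisfies $\|M^{-1}\|\gtrsim N^{p-\epsilon}$.

*Proof.* See Appendix B. ∎

Lemmas 2–4 together yield our first main result.

**Theorem 1.** Fix $B\ne0$ and $T$ of rank $n$, and let $C=0$. For almost every stable $A$, and for all $Q,R,P,\tau$,

$$\lim_{N\to\infty}\frac{\log(1+\kappa_N)}{\log N}=p,$$

where $p$ is the number of complex conjugate pairs of eigenvalues of $A$. If $p=0$, then $\sup_N\kappa_N<\infty$.

The growth does not come only from the maximization over subsets in Definition 1. It can already appear in the control law $x\mapsto u_0^*(x)$ of the untrimmed problem.

**Corollary 1.** In Theorem 1, let $m=1$, $Q=0$ and $\tau=0$. For almost every stable $A$ with $p\ge1$, the Lipschitz constant of $u_0^*$ on the feasible set of (1) is $N^{p+o(1)}$.

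*Proof.* See Appendix C. ∎

**Remark 1** (Unstable plants). If $(A,b)$ is controllable, leave only the last $n$ inputs along $b$ free and impose $x_N=0$. Lemma 1 gives $\kappa_N\gtrsim\|A^N\|$. Thus, an eigenvalue outside the unit circle forces exponential growth.

## IV. The GLC under state constraints

In this section, we allow $C\ne0$ and an arbitrary $T$, including $T=0$.

### A. Oscillatory plants

In Section III, a maximal independent set of rows leaves at most $n$ inputs free, so each complex pair is used only once. Every state row allows one more free input. The same pair can then be reused a number of times proportional to $N$.

**Theorem 2.** Let $n\ge3$. Among the triples $(A,B,C)$ for which $A$ has a nonreal eigenvalue, there is an open set of full measure on which

$$\liminf_{N\to\infty}\kappa_N^{1/N}>1.$$

One column of $B$ and one row of $C$ suffice.

*Proof.* See Appendix D. ∎

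**Remark 2.** For rational data in this open set, $\kappa_N=e^{\Theta(N)}$. Indeed, with the states kept as variables, $K_{\mathbb J}$ solves a nonsingular KKT system of size $O(N)$ with $O(1)$ nonzero entries per row. After clearing a fixed denominator, Cramer's rule and Hadamard's inequality give $\|K_{\mathbb J}\|\le e^{O(N)}$.

### B. Plants with real eigenvalues

The nonreal eigenvalue in Theorem 2 cannot be dispensed with.

**Theorem 3.** For all $B,C,T$, there is a nonempty open set of stable matrices $A$ with real eigenvalues on which $\sup_N\kappa_N<\infty$.

*Proof.* See Appendix E. ∎

**Remark 3.** Real eigenvalues alone do not suffice. Let $c$ be a row of $C$ with $cb\ne0$, and let $c(\zeta I-A)^{-1}b$ have a simple real zero $\zeta_0$ with $|\zeta_0|>1$. This is an open condition. Impose $cx_t=0$ for $0<t<N$, and leave only the input along $b$ free. The state $x=(\zeta_0I-A)^{-1}b$ forces this input to equal $\zeta_0^t$ for $t\le N-2$, so $\kappa_N\gtrsim|\zeta_0|^N$.

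## V. Application to constraint removal

In this section, we examine what the growth means for trimming, and bound the GLC of a standard benchmark.

### A. Trimming in the closed-loop system

At time $k$, Algorithm 3 of [2] can remove an input bound only if $\kappa_N\|x(k)-x(k-1)\|\le2$, where $x(k)$ is the closed-loop state. Suppose that no constraint is ever active and that $x(k)=A_K^kx(0)\ne0$ for a fixed stable invertible $A_K$. Then

$$\|x(k)-x(k-1)\|\ge\sigma_{\min}(A_K)^{k-1}\|(A_K-I)x(0)\|.$$

Hence all input bounds are retained for $\Omega(\log\kappa_N)$ steps. Under Theorem 2, this is $\Omega(N)$ steps, although every constraint is redundant.

**Remark 4** (Soft constraints). Replace $Cx_t$ and $Tx_N$ in (1) by $Cx_t-e_t$ and $Tx_N-e_N$, and add $\rho\sum_t\|e_t\|^2$ to the cost, where $\rho>0$. Every system (2) is then solved by zero inputs with $e_t=CA^tx$ and $e_N=TA^Nx$. The proof of Lemma 1 gives

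$$\kappa_N^2\le\frac{\big\|\sum_{t<N}(A^t)^T(Q+\rho C^TC)A^t+(A^N)^T(P+\rho T^TT)A^N\big\|}{\min\{\lambda_{\min}(R),\rho\}}.$$

This explicit GLC is bounded in $N$ for every stable plant. The case $C=T=0$ gives the first row of Table I.

### B. The oscillating mass system

The benchmark in [2] has six unit masses joined by unit springs, with bounded forces and displacements. It is sampled by a zero-order hold with period $0.1$, and $N=50$. Its eigenvalues all have modulus one, so we treat it directly through a sampling zero (cf. [14]).

The stiffness matrix $\mathsf K$ is symmetric with spectrum in $[0,4]$. Let $\mathsf f\in\{0,\pm1\}^6$ be the force pattern of one actuator, and let $b$ be its column of $B$. Reversing its sign if necessary, pick $i$ with $\mathsf f_i=1$, and let $cx$ be the displacement of mass $i$. We impose $cx_t=0$ at odd times, and leave free only this actuator at even times.

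Summing geometric series in each mode gives

$$c(I-\zeta A^2)^{-1}b=0.005\,\big[\phi_\zeta(0.1\sqrt{\mathsf K})\,\mathsf f\big]_i,\qquad
\phi_\zeta(\theta)=\frac{\sin^2(\theta/2)}{(\theta/2)^2}\cdot\frac{1+\zeta(1+2\cos\theta)}{1-2\zeta\cos2\theta+\zeta^2}.$$

On $[0,0.2]$ we have $|\phi_0-1|\le0.004$ and $|\phi_{-0.35}+0.024|\le0.005$. Since $\|\mathsf f\|\le\sqrt6$, the left side is positive at $\zeta=0$ and negative at $\zeta=-0.35$. Thus $cb\ne0$, so the selected rows determine the inputs uniquely for every $x$. Moreover, the left side vanishes at some $\zeta=1/\sigma$ with $|\sigma|>2.85$.

For $x=(\sigma I-A^2)^{-1}Ab$, the solution has $x_{2j}=\sigma^jx$ and input $\sigma^j$ at time $2j$. The symmetric part of the continuous-time system matrix has norm at most $1.5$. Hence $\|A^2\|\le e^{0.3}<1.35$ and $\|Ab\|\le0.135\sqrt6$, which give $\|x\|<0.23$. By Lemma 1,

$$\kappa_{50}\ge2.85^{24}/0.23>10^{11}.$$

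The value $67.24$ reported in [2] is therefore not a GLC in the sense of Definition 1. The mixed integer program used there assumes bounds on the slacks and multipliers, which may explain the difference.

## VI. Conclusion

We have determined the growth exponent of the GLC for almost every stable plant under input and terminal constraints: each complex pair contributes one factor of the horizon. With a state constraint and $n\ge3$, one pair generically causes at least exponential growth. These results concern the whole state space, as Definition 1 requires, and a constant restricted to a bounded operating region can be much smaller. The exact rate in Theorem 2 remains open, as does a full classification of plants with real eigenvalues under state constraints.

## Appendix

In Appendices A–D, we assume that $A$ is invertible with distinct eigenvalues, that only conjugate eigenvalues share a modulus, and that the arguments of nonreal eigenvalues are irrational multiples of $\pi$. This holds for almost every $A$.

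Order the eigenvalues of $E$ so that $|\mu_1|\le\dots\le|\mu_n|$. We call $k$ a *cut* if $\mu_{k+1}=\overline{\mu_k}$. Let $q\in(0,1)$ bound every ratio $|\mu_i/\mu_j|$ that is less than one, and also $1/|\mu_1|$ when $A$ is stable.

A set of $n-k$ indices is *dominant* if it is $\{k+1,\dots,n\}$ or, when $k$ is a cut, $\{k,k+2,\dots,n\}$. For any other set of this size, the product of the moduli is at most $q$ times that of a dominant set.

### A. Proof of Lemma 3

The proof has five parts. The idea is to bound $\|M^{-1}\|$ by a logarithmic derivative of $\det M$, which can be large only on a small set of eigenvalues.

*(a) Normalization.* Write $E=V\operatorname{diag}(\mu)V^{-1}$, with real columns of $V$ for real eigenvalues and conjugate columns for conjugate ones. For almost every such $V$, all maximal minors of $V^{-1}X$ are nonzero whenever $X$ has independent columns from $\mathcal V$. Indeed, each minor is a rational function of the real parameters of $V$, and it is nonzero for some complex values of these parameters.

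Fix such a $V$. The remaining parameters are the real eigenvalues and the modulus and angle of each pair. We restrict them to a compact box on which the cuts are fixed and one $q$ is valid. Countably many boxes suffice, and $(V,\mu)\mapsto A$ is a submersion. By Fubini's theorem, it is enough to treat almost every point of the box.

Replace $M$ by $V^{-1}M$, whose entries are $\mu_i^{s_j}\beta_{ij}$ with $\beta_{ij}=(V^{-1}v_j)_i$. More generally, a *block* $M'$ is formed in this way from a schedule of size $d$ and $d$ consecutive rows, with moduli $r_1\le\dots\le r_d$. Put $g_l=s_{l+1}-s_l$ and

$$\Delta(M')=\det M'\Big/\prod_lr_l^{s_l}.$$

By the rearrangement inequality, each term of $\Delta(M')$ is $O(1)$. Likewise, a cofactor that omits column $j$ is $O\big(\prod_{l<j}r_{l+1}^{s_l}\prod_{l>j}r_l^{s_l}\big)$. Thus

$$\|\text{row }j\text{ of }M'^{-1}\|\lesssim|\Delta(M')|^{-1}\prod_{l=2}^jr_l^{-g_{l-1}}\le|\Delta(M')|^{-1}r_1^{-s_j}.\tag{4}$$

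For $\Delta=\Delta(M)$, the Leibniz formula reads

$$\Delta=\sum_\pi\operatorname{sgn}(\pi)\prod_j\beta_{\pi(j)j}\prod_{k=1}^{n-1}\chi_{\pi k}^{g_k},\qquad\chi_{\pi k}=\prod_{j>k}\frac{\mu_{\pi(j)}}{|\mu_j|}.\tag{5}$$

Here $|\chi_{\pi k}|=1$ if $\pi\{k+1,\dots,n\}$ is dominant, and $|\chi_{\pi k}|\le q$ otherwise. In the first case, $\chi_{\pi k}=\pm1$ unless $k$ is a cut.

*(b) A polynomial lower bound.* Take as variables the real eigenvalues and the numbers $r$ and $e^{\mathrm i\omega}$ of each pair. Let $F$ be a Laurent polynomial with exponents $O(L)$, and let $D=y\,\partial/\partial y$ for one variable $y$. Then, for $\Lambda\ge2$,

$$\operatorname{meas}\{|DF|>\Lambda|F|\}\lesssim L\Lambda^{-1}\log\Lambda.\tag{6}$$

To see this, fix the other variables and factor $F$. The ratio $|DF/F|$ is at most a sum of $O(L)$ terms $O(1/|y-y_j|)$. Each term, truncated at $\Lambda$, has integral $O(\log\Lambda)$ over a bounded interval or the unit circle. Markov's inequality gives (6).

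Consider a block with $L=2+s_d$. Its determinant has at most $n!$ monomials. The coefficient of the diagonal monomial is a product of the minors from part (a), so it belongs to a finite set of nonzero numbers. Any other monomial differs from the diagonal one in the exponent of some variable. If its exponent is $e$, the operator $D-e$ deletes it and multiplies the diagonal monomial by a nonzero integer.

Delete the other monomials in turn, and apply (6) with $\Lambda=L^{n+1}$ at each step. Outside a set of measure $O(L^{-n}\log L)$, each step increases the absolute value by a factor $O(L^{n+1})$. There are $O(L^{n-2})$ blocks with a given $L$, so these measures are summable. By the Borel–Cantelli lemma, almost everywhere,

$$|\Delta(M')|\gtrsim(2+s_d)^{-a}\quad\text{for all blocks},\qquad a=(n+1)\,n!.\tag{7}$$

The finitely many exceptional blocks are absorbed into the constant, since no block determinant vanishes outside a null set.

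If $p=0$, consider any sequence of schedules. Pass to a subsequence on which the vectors are fixed and each gap is constant or tends to infinity. By (5), $|\Delta|$ tends to a product of values $|\Delta(M')|$ of fixed blocks, which is positive. Hence $\inf|\Delta|>0$, and (4) proves the lemma. From now on, let $p\ge1$.

*(c) An upper bound on derivatives.* For a cut $k$, write $\mu_{k+1}=re^{\mathrm i\omega}$ and $\partial=\partial/\partial\omega$. We claim that, almost everywhere, all schedules with $s_n\le N$ satisfy

$$|\partial\Delta|\lesssim N^{p+\epsilon}(1+g_k)|\Delta|.\tag{8}$$

It suffices to take $\epsilon$ rational and $N$ a large power of two. First suppose that all gaps other than those at cuts are at most $\log^2N+2$. There are $O(N^{p-1}\log^{2n}N)$ such schedules with a given $g_k$. Applying (6) with $\Lambda=N^{p+\epsilon}(1+g_k)$ and summing gives exceptional measure $O(N^{-\epsilon}\log^{2n+2}N)$. This is summable over powers of two, which proves (8) for these schedules.

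In a general schedule, shorten each offending gap by an even integer until it lies in $[\log^2N,\log^2N+2]$. By (5), both $\Delta$ and $\partial\Delta$ change by $O(Nq^{\log^2N})$. Together with (7), this proves (8).

*(d) Splitting at the first long gap.* Let $N$ be large, $L_0=\log^2N$ and $L_{i+1}=L_i^{a+2}$. One of the intervals $(L_i,L_{i+1}]$, $0\le i<n$, contains none of the $n-1$ gaps. Put $L=L_i=N^{o(1)}$. Each gap is then *short*, meaning at most $L$, or *long*, meaning above $L^{a+2}$. A quantity is *negligible* if it decays faster than every power of $N$, as $e^{O(L)}q^{L^{a+2}}$ does.

If all gaps are short, (4) and (7) give $\|M^{-1}\|\lesssim L^a$. Otherwise, let $g_k$ be the first long gap. Let $\Delta_-$ and $\Delta_+$ be the principal minors of $M$ on $\{1,\dots,k\}$ and $\{k+1,\dots,n\}$, each divided by the corresponding product of the $|\mu_j|^{s_j}$. By (7), $|\Delta_-|\gtrsim L^{-a}$ and $|\Delta_+|,|\Delta|\gtrsim N^{-a}$.

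The rows $j>k$ of $M^{-1}$ are negligible by (4). For $j\le k$, expand a cofactor that omits column $j$ along the columns after $k$, and divide by $\prod_l|\mu_l|^{s_l}$. A dominant set of rows contributes $O(|\Delta_+|)$. Any other set contributes at most $e^{O(L)}q^{g_k}$. Therefore

$$\|M^{-1}\|\lesssim1+|\Delta_+/\Delta|\lesssim1+L^a|Z/\Delta|,\qquad Z=\Delta_-\Delta_+.\tag{9}$$

If $k$ is not a cut, then $\Delta-Z$ is negligible by (5), and again $\|M^{-1}\|\lesssim L^a$.

If $k$ is a cut, conjugation exchanges the two dominant sets. Hence $\Delta=Z+(-1)^p\overline Z$, up to an error that is negligible together with its derivative. Put $s=s_{k+1}$. We show in part (e) that

$$\partial\Delta_+/\Delta_+=\mathrm is+O(L^{a+1}).\tag{10}$$

Since $|\partial\Delta_-|\lesssim L$, the same estimate holds for $\partial Z/Z$. It follows that

$$\partial\Delta=\mathrm is(2Z-\Delta)+O(L^{a+1})|Z|.$$

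As $s\ge g_k>L^{a+2}$, we obtain $|\partial\Delta|\ge s(|Z|-|\Delta|)$. Then (8) gives $|Z/\Delta|\lesssim N^{p+\epsilon}$. Since $\epsilon$ is arbitrary, (9) proves the lemma.

*(e) Proof of (10).* Let $M'$ be the block on rows and columns $k+1,\dots,n$, with shifted times $t_j=s_j-s$. Then $\Delta_+=\pm e^{\mathrm i\omega s}\Delta(M')$. Let $(\alpha_j)_{j>k}$ be the first column of $M'^{-1}$. Only the first row of $M'$ depends on $\omega$, so Jacobi's formula gives

$$\big|\partial\Delta_+/\Delta_+-\mathrm is\big|\lesssim\sum_{j>k}t_j\,r^{t_j}|\alpha_j|.\tag{11}$$

The sum $\sum_j\mu_i^{t_j}\beta_{ij}\alpha_j$ equals $1$ for $i=k+1$ and $0$ for $i>k+1$. The latter equations are closed under conjugation and have a one-dimensional solution space. Thus $\alpha$ is a complex multiple of a real vector, and the sum for $i=k$ also has modulus one.

Let $k+1,\dots,k+d$ be the columns before the next long gap, or all remaining columns if there is none. Put $\bar r=|\mu_{k+d-1}|\ge r$. For $j>k+d$, we have $\bar r\le q|\mu_{k+d+1}|$, since at most two eigenvalues share a modulus. By (4) and (7),

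$$\bar r^{\,t_j}|\alpha_j|\lesssim N^ae^{O(L)}q^{g_{k+d}}\qquad(j>k+d),$$

which is negligible. Consequently, the block on rows $k,\dots,k+d-1$ and columns $k+1,\dots,k+d$, with times $t_j$, maps $(\alpha_{k+1},\dots,\alpha_{k+d})$ to a vector of norm $O(1)$. Its times are $O(L)$ and its smallest modulus is $r$. Applying (4) and (7) to it gives $r^{t_j}|\alpha_j|\lesssim L^a$ for $j\le k+d$. Substitution into (11) proves (10). ∎

### B. Proof of Lemma 4

We may assume that $(A,b)$ is controllable. We use real modal coordinates, in which $E$ acts on the plane of a pair as $r\mathsf R(\omega)$, with $\mathsf R(\omega)$ the rotation by $\omega$. Controllability implies that $j$ consecutive vectors $E^sb$ are independent on any $j$ coordinates that split no pair.

*(a) Expansion at long gaps.* Let $X$ and $Y$ be real matrices with $n$ rows, and with $k$ and $n-k$ columns. If $k$ is a cut, define

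$$\underline X=\big(\det X_{\{1,\dots,k-1,i\}}\big)_{i=k,k+1},\qquad\widetilde Y=\big(\det Y_{\{i,k+2,\dots,n\}}\big)_{i=k,k+1}.$$

Otherwise, define the scalars $\underline X=\det X_{\{1,\dots,k\}}$ and $\widetilde Y=\det Y_{\{k+1,\dots,n\}}$. Keeping the dominant sets in the Laplace expansion gives, for some real $\Theta_k\ne0$,

$$\Theta_k^{-g}\det[X,E^gY]=\begin{cases}\det[\underline X,\mathsf R(g\omega)\widetilde Y]+O(q^g),&k\text{ a cut},\\ \underline X\,\widetilde Y+O(q^g),&\text{otherwise}.\end{cases}\tag{12}$$

Let $k_1<\dots<k_p$ be the cuts, with angles $\omega_1,\dots,\omega_p$. We take

$$M=[X_0,\ E^{g_1}X_1,\ \dots,\ E^{g_1+\dots+g_p}X_p],\qquad g_l\in\Big[\frac N{4p},\frac N{2p}\Big],$$

where $X_0=[b,\dots,E^{k_1-1}b]$ and $X_p=[b,\dots,E^{n-k_p-1}b]$. For $0<l<p$, let

$$X_l=[b,\dots,E^db,E^hb],$$

where $d=k_{l+1}-k_l-2$ is the number of real eigenvalues between pairs $l$ and $l+1$. The integer $h=h_l=O(\log N)$ is chosen below.

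Consider the minors of $X_l$ on these $d$ real coordinates, one coordinate of pair $l$, and one of pair $l+1$. They form a $2\times2$ matrix. Let $W_l$ be this matrix multiplied on the right by $\mathsf R(-\pi/2)$. Expanding as in (12) at all $p$ cuts gives

$$\begin{aligned}\det M&=\Theta\big(\det[\underline{X_0},y]+O(e^{-\Omega(N)})\big),\\ y&=\mathsf R(g_1\omega_1)W_1\mathsf R(g_2\omega_2)\cdots W_{p-1}\mathsf R(g_p\omega_p)\widetilde{X_p},\end{aligned}\tag{13}$$

where $\Theta\ne0$ does not depend on the $X_l$. The error bound uses $\|X_l\|\le N^{O(1)}$. Both $\underline{X_0}$ and $\widetilde{X_p}$ are nonzero by controllability.

*(b) Tuning the condition number of $W_l$.* Let $\varphi$ be the monic polynomial whose roots are the $d$ real eigenvalues above. Let $\psi_h$ be the quotient of $\zeta^h$ by $\varphi$, so that

$$\psi_h(\zeta)=\frac{\zeta^h}{\varphi(\zeta)}+\sum_{\varphi(\nu)=0}\frac{\nu^h}{\varphi'(\nu)(\nu-\zeta)}.$$

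Column operations replace the last two columns of $X_l$ by $\varphi(E)b$ and $\psi_h(E)\varphi(E)b$, which vanish on the $d$ real coordinates. Let $\alpha,\alpha'$ be their components in the plane of pair $l$, and $\beta,\beta'$ those in the plane of pair $l+1$. The matrix of minors is then a fixed nonzero multiple of $\alpha\beta'^T-\alpha'\beta^T$.

Identify these planes with $\mathbb C$, so that $E$ acts as multiplication by $\mu$ and $\mu'$, respectively. Then $\alpha'=\psi_h(\mu)\alpha$ and $\beta'=\psi_h(\mu')\beta$, with $\alpha,\beta$ fixed and nonzero. For large $h$, it follows that

$$\|W_l\|\asymp|\mu'|^h,\qquad|\det W_l|\asymp|\operatorname{Im}\psi_h(\mu)|\,|\operatorname{Im}\psi_h(\mu')|.$$

The quantity $|\mu'|^{-h}\operatorname{Im}\psi_h(\mu')$ is a nonzero sinusoid in $h\omega_{l+1}$ plus $o(1)$. If $d=0$, then $\operatorname{Im}\psi_h(\mu)=|\mu|^h\sin h\omega_l$. If $d>0$, then $|\operatorname{Im}\psi_h(\mu)|\asymp|\nu|^h$ for the root $\nu$ of largest modulus.

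For a small fixed threshold, each sinusoid is below the threshold in absolute value for at most one of any three consecutive $h$. Hence one of any three consecutive large $h$ gives

$$\operatorname{cond}W_l=\|W_l\|^2/|\det W_l|\asymp\gamma_l^h$$

with a fixed $\gamma_l>1$. Put $\delta=N^{-1+\epsilon/p}$, where we may assume $\epsilon<1$. We can therefore choose $h=O(\log N)$ such that

$$\delta^{-1}\lesssim\operatorname{cond}W_l\le(3\delta)^{-1}.\tag{14}$$

*(c) Multiplying the accuracies.* For almost every $\omega$ and each $\epsilon'>0$, the first $N$ multiples of $\omega/\pi$ have discrepancy $O(N^{-1+\epsilon'})$ modulo one [15, Ch. 2, §3]. Thus, for large $N$, the permitted angles $g_l\omega_l$ meet every arc of length $\delta$ in the circle $\mathbb R/\pi\mathbb Z$ of lines.

Let $\mathcal Y_l$ be the set of lines spanned by the vectors $\mathsf R(g_l\omega_l)W_l\cdots\mathsf R(g_p\omega_p)\widetilde{X_p}$. We claim that $\mathcal Y_l$ meets every arc of length $C_l\delta^{p-l+1}$, for a constant $C_l$. This has just been shown for $l=p$.

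Assume the claim for $l+1$. By (14), $W_l$ maps the lines within $\pi/4$ of its leading right singular direction onto an arc $\mathcal A$ of length at least $3\delta$. Its derivative there is at most $2/\operatorname{cond}W_l=O(\delta)$. Hence $W_l\mathcal Y_{l+1}$ meets every subarc of $\mathcal A$ of length $C_l\delta^{p-l+1}$, for a suitable $C_l$. This length is at most $\delta$ for large $N$. Every arc of length at most $\delta$ is carried into $\mathcal A$ by some $\mathsf R(-g_l\omega_l)$, which proves the claim.

We can thus choose the $g_l$ so that the lines of $y$ and $\underline{X_0}$ form an angle $\asymp\delta^p$. By (14), $\|y\|\ge N^{-O(1)}$. Let $f(x)$ be the determinant of $M$ with its first column replaced by $x$, divided by $\Theta\|y\|$. By (13),

$$f(x)=\det\big[\underline{[x,Eb,\dots,E^{k_1-1}b]},\ y/\|y\|\big]+O(e^{-\Omega(N)})\|x\|.\tag{15}$$

The underlined expression is a fixed linear map of $x$ onto $\mathbb R^2$, by controllability. Hence $\|f\|\asymp1$ and $|f(b)|\asymp\delta^p$. Therefore $M$ is invertible, and the first row $f/f(b)$ of its inverse has norm $\asymp N^{p-\epsilon}$. ∎

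### C. Proof of Corollary 1

The upper bound follows from Theorem 1. For the lower bound, take $M$ and $f$ from Appendix B. We first show that, for large $N$,

$$|f(E^sb)|>2|f(b)|\quad\text{for every }s\in[0,N-1]\text{ outside the schedule}.\tag{16}$$

Suppose that $s\le\log^2N$, so that also $s\ge k_1$. The main term of (15) depends only on the first $k_1+1$ coordinates of $x$. Up to sign, it is within $O(\delta^p)$ of a fixed nonzero functional of these coordinates that vanishes on $X_0$. That functional is a multiple of $\det[X_0,x]_{\{1,\dots,k_1+1\}}$. By (7), its value at $E^sb$ has modulus $\gtrsim(2+s)^{-a}|\mu_{k_1+1}|^s$, whereas the error is $O(\delta^p|\mu_{k_1+1}|^s)$. This gives (16).

If $s>\log^2N$, replace the first column of $M$ by $E^sb$. Then $f/f(E^sb)$ is a row of the new inverse. After reordering and shifting the times, (4) and (7) bound its norm by $O(N^aq^s)=o(1)$. This again gives (16).

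For any $\lambda\in\mathbb R^n$, let $u_s$ be $\lambda^TE^sb$ clipped to $[-1,1]$. By (3) and the KKT conditions, these inputs are optimal at $x=-\sum_sE^{s+1}bu_s$. Near $\lambda^T=f/(2f(b))$, (16) shows that exactly the scheduled inputs are unsaturated. There, $\lambda\mapsto x$ is affine with invertible derivative $-EMM^T$. Thus, on an open set of states, the slope of $u_0^*$ is the first row of $-M^{-1}A$. Its norm is $\gtrsim N^{p-\epsilon}$. ∎

### D. Proof of Theorem 2

Let $b$ be a column of $B$ and $c$ a row of $C$. All other inputs are set to zero. For almost every $(A,b)$, any $n$ of the vectors $E^sb$ are independent. Indeed, each such determinant is a rational function that is nonzero for a positive diagonal $A$ with distinct entries and $b=(1,\dots,1)^T$. Fix such a pair, and define

$$\Pi=\{x:cA^jx=0,\ 0\le j\le n-3\}.$$

For any fixed subspace $U$ of dimension $n-2$, we have $U\oplus\Pi=\mathbb R^n$ for almost every $c$. To see this, expand the determinant of the rows $cA^j$ on a basis of $U$ by the Cauchy–Binet formula in eigenvector coordinates. The coefficients of the resulting polynomial in $c$ are nonzero Vandermonde determinants times the maximal minors of that basis, so they do not all vanish. We choose $c$ so that $(A,c)$ is observable and this property holds for the countably many subspaces used below.

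*(a) Stages.* For $1\le k<n$ and $g\ge3n$, let

$$X=[E^nb,\dots,E^{n+k-2}b],\qquad Y=[b,Ab,\dots,A^{n-k-2}b],\qquad U=\operatorname{range}[X,E^gY],$$

where $X$ has $k-1$ columns and $Y$ has $n-k-1$. A *stage* lasts $g$ steps. In it, we impose $cx_t=0$ for $0\le t\le n-3$, and leave $u_t$ free exactly when $E^{t+1}b$ is a column of $[X,E^gY]$.

The first $n-1$ inputs of a stage are zero, so its state rows say that its initial state $x$ lies in $\Pi$. By (3), it can reach $x'$ exactly when $E^gx'-x\in U$. Both $U$ and $A^gU$ are complementary to $\Pi$. Thus, for $x,x'\in\Pi$, this relation reads $x=\Psi_{k,g}x'$ with $\Psi_{k,g}$ invertible. In a fixed basis of $\Pi$,

$$\det[x,\Psi_{k,g}x']\ \propto\ \det\big[[X,x],E^g[x',Y]\big],\tag{17}$$

with a nonzero factor that is independent of $x$ and $x'$.

Let $\mathcal S$ be the semigroup generated by the $\Psi_{k,g}$, acting on the circle of lines in $\Pi$. Put $\Phi x=\underline{[X,x]}$ and $\Phi'x'=\widetilde{[x',Y]}$.

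If $k$ is a cut, controllability makes $\Phi$ and $\Phi'$ map $\mathbb R^n$ onto $\mathbb R^2$. Their kernels are complementary to $\Pi$, so both are invertible on $\Pi$. By (12) and (17), $\Psi_{k,g}\propto\Phi^{-1}\mathsf R(g\omega)\Phi'+o(1)$ as $g\to\infty$. Hence the closure of $\mathcal S$ contains $\Psi_\theta=\Phi^{-1}\mathsf R(\theta)\Phi'$ for every $\theta$.

Since $n\ge3$, some $k$ is not a cut. For that $k$, the two maps are nonzero functionals, and by the choice of $c$ they do not vanish on $\Pi$. By (12) and (17), a multiple of $\Psi_{k,g}$ tends to a matrix of rank one. Hence $\mathcal S$ contains elements $\Gamma$ with arbitrarily large condition number.

*(b) Covering.* The largest derivative of $\Gamma^{-1}$ on the circle is $\operatorname{cond}\Gamma$. Given a line $\ell$, choose $\theta$ so that this maximum is attained at $\Psi_\theta^{-1}\ell$. The derivatives of $\Psi_\theta^{-1}$ are bounded below uniformly in $\theta$. Thus, for a suitable fixed $\Gamma$, the inverse of $\Psi_\theta\Gamma$ has derivative above two at $\ell$. The same holds near $\ell$ for a nearby element of $\mathcal S$.

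Let $\ell_0=\{x\in\Pi:cA^{n-2}x=0\}$. Its orbit under $\mathcal S$ is dense, because the lines $\Psi_\theta\ell_0$ fill the circle. By compactness, there are a finite set $\mathcal F\subset\mathcal S$ and $\eta\in(0,1)$ such that:

1. On every closed arc of length at most $\eta$, the inverse of some element of $\mathcal F$ has derivative above two.
2. The set $\mathcal F\ell_0$ meets every open arc of length $\eta/2$.

Take an open arc of length $2^{-j}$. At most $j$ applications of the first property enlarge it to length at least $\eta$. By the second property, a product of at most $j+1$ elements of $\mathcal F$ therefore maps $\ell_0$ into the original arc.

*(c) The selected rows.* The hyperplane $\mathcal H=\operatorname{range}[b,\dots,A^{n-2}b]$ meets $\Pi$ in a line $\ell_*$, by the choice of $c$. By part (b), a sequence of stages of total length $O(j)$ maps $\ell_0$ to a line $\ell$ whose angle to $\ell_*$ lies in $(0,2^{-j})$.

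Leave the first $n-1$ inputs free, and then run these stages. Finish with $n-1$ steps in which $u_t=0$ and $cx_t=0$, which force the last stage to end in $\ell_0$. These rows can be satisfied exactly when $x_{n-1}\in\ell$. Since $x_{n-1}$ ranges over $A^{n-1}x+\mathcal H$ and $\ell\not\subset\mathcal H$, they are consistent.

For a fixed $x$ with $A^{n-1}x\notin\mathcal H$, every solution has $\|x_{n-1}\|\gtrsim2^j$, and hence $\|z\|\gtrsim2^j$. Taking $j$ proportional to $N$ and applying Lemma 1 gives exponential growth.

Finally, the construction uses only finitely many stages and transversality conditions. These conditions and the first property persist under small changes of $(A,b,c)$, as does the second property with $\eta$ in place of $\eta/2$. The conclusion therefore holds on an open set of full measure. ∎

### E. Proof of Theorem 3

Let $A=V\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^n)V^{-1}$ with $V$ real. Let $\mathcal F_d$ be the span of the last $d$ columns of $V$, and $\mathcal G_d$ the span of the others. Consider the finitely many operations

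$$\mathcal O(W)=(W\cap\mathcal K)+\mathcal B$$

on subspaces, where $\mathcal K$ is the kernel of some rows of $C$ or $T$, and $\mathcal B$ is the span of some columns of $B$.

For generic $V$, the flags $(\mathcal F_d)$ and $(\mathcal G_d)$ form a generic pair. Hence the dimensions of $W\cap\mathcal K$ and $\mathcal O(W)$ are constant for $W$ near $\mathcal F_d$. Moreover, $\mathcal O(W)$ is complementary to $\mathcal G_{d'}$, where $d'=\dim\mathcal O(W)$. Choose compact neighborhoods $\mathcal N_d$ of $\mathcal F_d$ in the Grassmannian on which these properties hold for all $\mathcal O$.

By constant rank and compactness, there is a constant $\gamma$, independent of $\epsilon$, with the following property. For $W\in\mathcal N_d$, each $y\in\mathcal O(W)$ can be written as $y=x'-Bu$, where $x'\in W\cap\mathcal K$, the vector $u$ is supported on the selected columns, and $\|x'\|+\|u\|\le\gamma\|y\|$.

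As $\epsilon\to0$, the subspace $E\,\mathcal O(W)$ tends to $\mathcal F_{d'}$ uniformly on $\mathcal N_d$. For small $\epsilon$, it therefore lies in the interior of $\mathcal N_{d'}$, and $\gamma\|A\|<1/2$. Both conditions persist in a neighborhood of $A$.

Now fix a consistent $\mathbb J$. Let $W_t$ be the subspace of states $x_t$ from which all rows of $\mathbb J$ on $u_t,x_{t+1},u_{t+1},\dots$ can be satisfied. Then $W_N=\mathbb R^n$ and $W_t=E\,\mathcal O_t(W_{t+1})$ for suitable operations $\mathcal O_t$. By backward induction, every $W_t$ lies in some $\mathcal N_d$. Consistency gives $W_0=\mathbb R^n$.

Starting from any $x$ and decomposing $y=Ax_t$ at each step, we obtain a solution of (2) with $\|x_{t+1}\|+\|u_t\|\le\|x_t\|/2$. Thus $\widehat\kappa_N\le1$, and Lemma 1 completes the proof. ∎
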